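# A Short Convergence Proof for Zero-Order Attacks Against Random Noise Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) answers each query to a classifier at a randomly perturbed input. The main theorem of Qin, Fan, Zha and Wu (NeurIPS 2021) bounds the convergence error of zero-order attacks against RND in terms of the ratio between the defender's and the attacker's noise. We give a three-step proof that uses no imported lemma. Once the attacker's direction is fixed and each reply is centered at its own mean, the defense contributes a single variance term. The proof recovers the published stepsize and constant in every dimension $d\ge3$, and in all dimensions it improves on the estimate that the original argument establishes. The same three steps cover adaptive attacks, which previously needed a separate analysis. We also make explicit the hypotheses that the original proof uses, since the printed statement is false without them. In particular, that proof omits the projection onto the perturbation ball. A short additional argument restores the projection and gives the published bound for the projected gradient when $d\ge441$.

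## 1 Introduction

A deployed neural network can be attacked by anyone who sees its output scores. The attacker compares the scores of two nearby inputs, estimates a gradient, and takes a step. Random Noise Defense (RND) disturbs this comparison by adding fresh Gaussian noise to every query. Qin et al. [10] analyzed RND in two convergence theorems, one for standard zero-order (ZO) attacks and one for adaptive attacks that average repeated queries. The first is their main result.

Both proofs compare the defended gradient estimator with an undefended one. This has two costs: **1)** the difference is not orthogonal to the undefended estimator, so a cross term and odd Gaussian moments must be estimated; **2)** averaging does not remove the difference, so the adaptive case needs further Taylor estimates of a bias.

To avoid both costs, we compare each reply with its own mean. That mean is the value of the smoothed loss $f_\nu$, which has the same Lipschitz constant as the loss $f$. Qin et al. already identify $f_\nu$ as the attacker's effective objective. Using it in the moment computation as well leaves no cross term and no bias.

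This paper makes three contributions.

- We prove the main theorem of [10] from first principles, under the hypotheses its proof uses and without discarding lower-order terms in the dimension (Theorem 1). Section A contains the entire proof.
- We show that the same proof handles adaptive attacks and removes the bias terms from their bound (Theorem 2).
- We show why those hypotheses are needed (Proposition 1), and we prove a version for the projected attack (Theorem 3).

## 2 Related Work

**Analysis of Randomized Defenses.** The only proof of the main theorem that we know is in Section D of the supplementary materials of [10]. It relies on smoothing and moment lemmas of Nesterov and Spokoiny [8]. Guo et al. [5] obtain an analogous bound for pools of input purifiers. They import the same lemmas, and their bound also contains a cross term. In contrast, our computation is a conditional mean and a conditional variance.

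**Zero-Order Optimization.** The individual tools we use are standard. The analysis of the Gaussian two-point estimator through a smoothed objective follows [8], and the final summation is the usual one for nonconvex stochastic gradient descent [4]. Treating evaluation errors in a finite difference as centered noise goes back to Kiefer and Wolfowitz [6]. The dimension-free Lipschitz constant for the gradient of a Gaussian smoothing appears in [3, 7], and we reprove it in one line. Our contribution is to apply these tools to $f_\nu$ rather than $f$.

**Projected Methods.** The proof of Theorem 3 adapts the Moreau envelope argument of Davis and Drusvyatskiy [1] and the comparison with the projected gradient due to Drusvyatskiy and Lewis [2]. Pougkakiotis and Kalogerias [9] have combined the envelope with randomized smoothing for inexact ZO oracles. We include all the steps that we need.

## 3 Preliminaries

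### 3.1 Score-based Attack

The attacker starts from a benign input $x_0\in\mathbb R^d$ and tries to decrease a loss $f:\mathbb R^d\to\mathbb R$. The admissible inputs form the Euclidean ball $C=\{x:\|x-x_0\|\le R\}$, where $R>0$. We write $P$ for the projection onto $C$.

### 3.2 Zero-Order Attack under RND

RND answers a query $q$ with $f(q+\nu v)$, where $\nu\ge0$ and $v\sim\mathcal N(0,I)$. Given $\mu>0$ and an integer $M\ge1$, the attacker forms

$$
g(x)=\frac{D}{\mu}\,u,\qquad D=\frac1M\sum_{j=1}^M\big[f(x+\mu u+\nu v_{j1})-f(x+\nu v_{j2})\big]. \tag{1}
$$

The vectors $u,v_{j1},v_{j2}$ are independent standard Gaussians, drawn afresh at each iteration. The standard attack has $M=1$. The adaptive attack, called Expectation Over Transformation (EOT), allows any $M$. For deterministic stepsizes $\eta_t>0$, the projected and unprojected updates are

$$
x_{t+1}=P\big(x_t-\eta_t g(x_t)\big), \tag{2}
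$$

$$
x_{t+1}=x_t-\eta_t g(x_t). \tag{3}
$$

## 4 Theoretical Analysis of RND Against ZO Attacks

**Assumption 1.** There is $L>0$ such that $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** The loss $f$ is differentiable and $\|\nabla f(x)-\nabla f(y)\|\le L_1\|x-y\|$ for all $x,y$.

**Definition 1.** For standard Gaussian $u$ and $v$, the smoothed losses are
$$
f_\nu(x)=\mathbb E f(x+\nu v),\qquad F(x)=\mathbb E f_\nu(x+\mu u).
$$

**Notations.** Our $L$ and $F$ are the $L_0(f)$ and $f_{\mu,\nu}$ of [10]. Put $\alpha=\nu/\mu$ and $\gamma=\alpha+\sqrt2/2$. For an integer $Q\ge0$ and a parameter $\epsilon>0$, put

$$
\eta=\frac1\gamma\sqrt{\frac{R\epsilon}{d^3L^3(Q+1)}},\qquad
B=\gamma\sqrt{\frac{L^5Rd^3}{(Q+1)\epsilon}},\qquad
\theta=\frac{(d+2)\,\epsilon}{d^2L\mu}. \tag{4}
$$

Finally, let $\hat\mu=\epsilon/(L\sqrt d)$. At $\mu=\hat\mu$ we have $\theta=(d+2)/d^{3/2}$, which decreases in $d$ and is below $1$ for $d\ge3$.

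### 4.1 Analysis in the General Non-Convex Case

Theorem 1 of [10] asserts that, under Assumption 1, the standard attack with constant stepsize $\eta$ satisfies

$$
\frac1{Q+1}\sum_{t=0}^Q\mathbb E\|\nabla F(x_t)\|^2\le 2B. \tag{5}
$$

It is stated for update (2), and the remark after it allows $\mu\le\hat\mu$. Its proof, however, uses update (3) and substitutes $\mu=\hat\mu$. It also takes $d$ to be large, replacing $d+3$ and $d+4$ by $d$. Lastly, it bounds $F(x_{Q+1})$ below by $f_\nu^*=\min_C f_\nu$ and bounds $F(x_0)-f_\nu^*$ above by $LR$. Of these last two bounds we need only their consequence

$$
\Delta:=F(x_0)-\mathbb E F(x_{Q+1})\le LR. \tag{6}
$$

For example, (6) holds if $F(x_0)-\inf F\le LR$, or if $\mathbb E\|x_{Q+1}-x_0\|\le R$.

**Theorem 1.** *Under Assumption 1, let the iterates follow (3) with $M=1$ and $\eta_t=\eta$, and suppose that (6) holds. Then*

$$
\frac1{Q+1}\sum_{t=0}^Q\mathbb E\|\nabla F(x_t)\|^2\le(1+\theta)B. \tag{7}
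$$

*In particular, (5) holds whenever $\mu\ge\hat\mu\,(d+2)/d^{3/2}$. This includes $\mu=\hat\mu$ for every $d\ge3$.*

The proof is given in Section A.

**Remark 1.** Nothing that [10] establishes is lost when $d\le2$. Before rounding, its one-step error is $\eta^2L^3/\mu$ times
$$
\sqrt d\,\Big[\tfrac12(d+4)^2+\sqrt2\,\alpha(d+3)^{3/2}d^{1/2}+\alpha^2d^2\Big].
$$
Ours is $\eta^2L^3/\mu$ times $\tfrac12d(d+2)+\alpha^2d^2$, which is smaller by a factor of at least $\sqrt d$ in every dimension. Solving $2B\le\delta$ for $Q$ gives the query bound $O\big(\gamma^2d^3L^5R/(\epsilon\delta^2)\big)$ of [10].

**The Role of the Hypotheses.** No argument can prove (5) exactly as printed, as the following proposition shows.

**Proposition 1.** *In every dimension, (5) can fail under Assumption 1 in each of these settings:*

1. *update (2), with (6) and $\mu=\hat\mu$;*
2. *update (3), with $\mu=\hat\mu$ but without (6);*
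3. *update (3), with (6) but assuming only $\mu\le\hat\mu$.*

### 4.2 Analysis Against Adaptive Attacks

**Theorem 2.** *Under Assumption 1, let the iterates follow (3) with any $M\ge1$ and any stepsizes $\eta_t>0$. Then, with $\beta=L/\mu$,*

$$
\sum_{t=0}^Q\eta_t\,\mathbb E\|\nabla F(x_t)\|^2\le\Delta+\frac{\beta V}{2}\sum_{t=0}^Q\eta_t^2,
\qquad V=L^2\Big(d(d+2)+\frac{2\alpha^2d^2}{M}\Big). \tag{8}
$$

*If Assumption 2 also holds, then (8) holds with $\beta=L_1$ as well.*

**Remark 2.** Theorem 2 of [10] uses both assumptions and bounds $\Delta$ by $LR$. Its coefficient of $\sum_t\eta_t^2$ is
$$
L^2L_1\Big(\frac{d^2}{2}+\frac{2\alpha^2d^2}{M}\Big)+\frac{\nu^2LL_1^2}{\mu}d^{5/2}+\frac{\nu^4L_1^3(M+1)}{2\mu^2M}d^3,
$$
where the first $d^2$ is rounded down from $(d+4)^2$. Our coefficient $L_1V/2$ never exceeds the unrounded one. It is also at most the rounded one whenever $M\le\alpha^2d$.

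**Large $M$.** In [10], the terms that survive as $M\to\infty$ are read as a limit on what EOT can achieve. They are absent from (8), where $V$ tends to its undefended value. The attacker still spends $2M$ queries per step, and still optimizes $F$ rather than $f$.

### 4.3 Analysis of the Projected Attack

The gradient need not vanish at a minimizer on the boundary of $C$, and this is why (5) fails for update (2). The usual measure of stationarity in this case is the projected gradient

$$
G(x)=\rho\Big(x-P\big(x-\nabla F(x)/\rho\big)\Big),\qquad\text{here with }\rho=9L/\mu .
$$

Since $\|\nabla F\|\le L$, we have $G(x)=\nabla F(x)$ whenever $\|x-x_0\|\le R-\mu/9$. The two measures therefore differ only within distance $\mu/9$ of the boundary.

**Theorem 3.** *Under Assumption 1 alone, let the iterates follow (2) with $M=1$ and $\eta_t=\eta$. Then*

$$
\frac1{Q+1}\sum_{t=0}^Q\mathbb E\|G(x_t)\|^2\le\frac{25}{18}(1+9\theta)B. \tag{9}
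$$

*For $\mu=\hat\mu$ and $d\ge441$, the right side is at most $2B$.*

Thus the published algorithm, stepsize and bound can all be kept if the gradient is replaced by the projected gradient. The condition on $d$ covers both datasets used in [10], the smaller of which has $d=3072$.

## 5 Conclusion

A ZO attack against RND is a ZO attack on $f_\nu$ with centered observation noise. This description reduces both convergence theorems of [10] to one conditional variance computation followed by the standard descent argument. Like the original results, ours are upper bounds on the attacker's error. They do not give a lower bound on the number of queries an attack needs.

---

# Supplementary Materials

Section A proves Theorem 1 and Proposition 1. Sections B and C prove Theorems 2 and 3, and neither is needed for the main theorem.

## A Proof of Section 4.1

### A.1 Proof of Theorem 1

We keep $M$ and $\eta_t$ general until the final substitution, and we set $\beta=L/\mu$.

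**Step 1: the gradient of $F$.** Both $f_\nu$ and $F$ are averages of translates of $f$, so they are $L$-Lipschitz. In particular, $f_\nu$ grows at most linearly. We may therefore differentiate
$F(x)=(2\pi\mu^2)^{-d/2}\int f_\nu(y)\,e^{-\|y-x\|^2/(2\mu^2)}\,dy$
under the integral, which gives

$$
\nabla F(x)=\frac1\mu\,\mathbb E\big[f_\nu(x+\mu u)\,u\big]. \tag{10}
$$

It follows that $\nabla F$ is $\beta$-Lipschitz, because for every unit vector $e$,

$$
\langle\nabla F(x)-\nabla F(y),e\rangle\le\frac{L\|x-y\|}{\mu}\,\mathbb E|\langle u,e\rangle|\le\beta\|x-y\|.
$$

**Step 2: condition on $u$.** The reply to a fixed query $q$ has mean $f_\nu(q)$. Its variance is at most $\mathbb E\big(f(q+\nu v)-f(q)\big)^2\le L^2\nu^2d$. For fixed $x$, the $2M$ replies in (1) are independent given $u$, so

$$
\mathbb E[D\mid u]=f_\nu(x+\mu u)-f_\nu(x),\qquad
\mathbb E[D^2\mid u]\le L^2\mu^2\|u\|^2+\frac{2L^2\nu^2d}{M}.
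$$

The second formula bounds the squared mean plus the variance. Multiply the first formula by $u/\mu$ and the second by $\|u\|^2/\mu^2$, and take expectations. Using (10) together with $\mathbb Eu=0$, $\mathbb E\|u\|^2=d$ and $\mathbb E\|u\|^4=3d+d(d-1)=d(d+2)$, we obtain

$$
\mathbb E\,g(x)=\nabla F(x),\qquad \mathbb E\|g(x)\|^2\le L^2\Big(d(d+2)+\frac{2\alpha^2d^2}{M}\Big)=V. \tag{11}
$$

**Step 3: sum over the iterations.** By Step 1,

$$
F(x+h)-F(x)=\int_0^1\langle\nabla F(x+sh),h\rangle\,ds\le\langle\nabla F(x),h\rangle+\frac\beta2\|h\|^2.
$$

Take $x=x_t$ and $h=-\eta_tg(x_t)$, and apply (11) conditionally on $x_t$. All terms are integrable, since $F$ is Lipschitz and each step has a finite second moment. Thus

$$
\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta_t\,\mathbb E\|\nabla F(x_t)\|^2+\frac{\beta V}{2}\eta_t^2 .
$$

Summing over $t=0,\dots,Q$ gives (8).

Now let $M=1$ and $\eta_t=\eta$. Since $1+2\alpha^2\le2\gamma^2$, we have $V\le2\gamma^2L^2d(d+2)$. The definitions (4) then give

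$$
\frac{LR}{\eta(Q+1)}=B=\frac{\eta\gamma^2L^4d^3}{\epsilon},\qquad
\frac{\eta\beta V}{2}\le\frac{\eta\gamma^2L^3d(d+2)}{\mu}=\theta B. \tag{12}
$$

Dividing (8) by $\eta(Q+1)$ and using (6) and (12) proves (7). $\square$

### A.2 Proof of Proposition 1

Fix a unit vector $e$. For settings 1 and 2, take $f(x)=L\langle e,x\rangle$. Then $F=f$, so the left side of (5) equals $L^2$ for any iterates, while $B\to0$ as $Q\to\infty$. Under update (2), condition (6) holds because $x_{Q+1}\in C$.

For setting 3, take $f(x)=LR\sin(\langle e,x-x_0\rangle/R)$. Then $F=cf$ with $c=\exp\big(-(\mu^2+\nu^2)/(2R^2)\big)$. Condition (6) holds because $F(x_0)=0$ and $F\ge-LR$. The term $t=0$ shows that the left side of (5) is at least $c^2L^2/(Q+1)$. Now fix $\mu,\nu,Q$ and let $\epsilon\to\infty$. Then $\mu\le\hat\mu$ eventually holds, while $B\to0$. $\square$

## B Proof of Section 4.2

Section A.1 proved (8) with $\beta=L/\mu$. Under Assumption 2, the bound $\|\nabla f\|\le L$ and dominated convergence give $\nabla F(x)=\mathbb E\nabla f(x+\mu u+\nu v)$. Hence $\nabla F$ is $L_1$-Lipschitz, and Step 3 gives (8) with $\beta=L_1$. $\square$

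## C Proof of Section 4.3

We use two elementary properties of the projection onto a closed convex set. The map $P$ is $1$-Lipschitz. Also, a point $y\in C$ equals $P(a)$ exactly when $\langle a-y,z-y\rangle\le0$ for all $z\in C$.

Steps 1 and 2 of Section A.1 do not depend on the update. We repeat Step 3 with $F$ replaced by the continuous function

$$
\Phi(x)=\min_{y\in C}\Big\{F(y)+\frac\rho2\|y-x\|^2\Big\},\qquad\rho=9\beta,\quad\beta=L/\mu .
$$

Fix $x\in C$, let $y$ attain this minimum, and put $w=\rho(x-y)$. First-order optimality gives $\langle\nabla F(y)-w,z-y\rangle\ge0$ for all $z\in C$. This says that $y=P(x-\nabla F(y)/\rho)$, and the choice $z=x$ gives $\langle\nabla F(y),w\rangle\ge\|w\|^2$.

By Step 1, $\|\nabla F(x)-\nabla F(y)\|\le\|w\|/9$. Since $P$ is $1$-Lipschitz, we also have $\|G(x)-w\|\le\|w\|/9$. Therefore

$$
\langle\nabla F(x),w\rangle\ge\frac89\|w\|^2\ge\frac89\Big(\frac9{10}\Big)^2\|G(x)\|^2=\frac{18}{25}\|G(x)\|^2. \tag{13}
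$$

Write $g=g(x)$. Using $y=P(y)$ as a candidate in the minimum at the next iterate, we get

$$
\Phi\big(P(x-\eta g)\big)\le F(y)+\frac\rho2\|x-\eta g-y\|^2=\Phi(x)-\eta\langle g,w\rangle+\frac{\rho\eta^2}{2}\|g\|^2.
$$

Take expectations using (11) and (13), and then average over $x=x_t$:

$$
\mathbb E\Phi(x_{t+1})\le\mathbb E\Phi(x_t)-\frac{18}{25}\,\eta\,\mathbb E\|G(x_t)\|^2+\frac{9\beta V}{2}\eta^2 .
$$

We have $\Phi(x_0)\le F(x_0)$ and $\Phi\ge\min_CF\ge F(x_0)-LR$, so the total decrease of $\Phi$ is at most $LR$. Summing over $t$ and applying (12) proves (9).

Finally, if $\mu=\hat\mu$ and $d\ge441$, then $\theta\le443/9261<0.048$. Hence $\frac{25}{18}(1+9\theta)<2$. $\square$

## References

[1] Damek Davis and Dmitriy Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. *arXiv preprint arXiv:1802.02988*, 2018.

[2] Dmitriy Drusvyatskiy and Adrian S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43(3):919–948, 2018.

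[3] John C. Duchi, Peter L. Bartlett, and Martin J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2):674–701, 2012.

[4] Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[5] Ping Guo et al. PuriDefense: Randomized local implicit adversarial purification for defending black-box query-based attacks. *arXiv preprint arXiv:2401.10586*, 2024.

[6] Jack Kiefer and Jacob Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23(3):462–466, 1952.

[7] Hariharan Lakshmanan and Daniela Pucci de Farias. Decentralized resource allocation in dynamic networks of agents. *SIAM Journal on Optimization*, 19(2):911–940, 2008.

[8] Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

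[9] Spyridon Pougkakiotis and Dionysis Kalogerias. Inexact zeroth-order nonsmooth and nonconvex stochastic composite optimization and applications. *arXiv preprint arXiv:2508.11519*, 2025.

[10] Zeyu Qin, Yanbo Fan, Hongyuan Zha, and Baoyuan Wu. Random noise defense against query-based black-box attacks, with supplementary materials. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2104.11470.
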